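# Latent Mediation Without Measurement Invariance: Sharp Covariate Requirements for Generic Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-preserving structural equation model (RAPSEM) identifies constant effects of latent mediators under unobserved confounding, provided that the questionnaires work identically in all trial arms. We determine how far this requirement can be removed when expected scores depend on the covariates only through the latent means. Consider $p$ mediators, $T$ active arms, and $n$ analytic covariate terms with generic coefficients. Under invariance, $n\ge p/T$ suffices. Once loadings may differ between arms, $n\ge p+1+p/T$ is necessary for nonzero effects, even with normal errors. This number is also sufficient, without anchor items. It remains sufficient under unknown smooth monotone distortions of every score if the terms vary in two dimensions, and under smooth invertible mixing of the constructs in the active arms if they vary in $p+2$ dimensions. Neither dimension can be lowered without conditions on the covariate support. For one mediator, two arms, normal covariates entering linearly, and linear measurement in the control arm, we give a closed-form $\sqrt N$-consistent estimator. With normal errors and a nonzero effect, we obtain the exact variance cost of giving up invariance.

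---

Psychological interventions are usually evaluated with self-reports, and many are meant to change how people think about the states they report. After therapy, a patient may use the response scale of an anxiety questionnaire differently, or draw the line between beliefs and symptoms elsewhere. Such response shift (Sprangers & Schwartz, 1999; Oort, 2005) violates measurement invariance (Meredith, 1993) and distorts mediation analyses (Georgeson et al., 2021).

The problem is acute for methods that avoid Sequential Ignorability. $G$-estimation (Ten Have et al., 2007; Zheng & Zhou, 2015) uses treatment–covariate interactions as instruments (Small, 2012). Morelli et al. (2025) extended it to latent variables in RAPSEM, whose Causal Efficacy assumption makes the measurement model the same in all arms. Faleh et al. (2026) learn the weights flexibly for observed variables, again on a common scale. Interactions, however, depend on the scale (Loftus, 1978). If treatment stretches the outcome scale, every prognostic covariate appears to interact with treatment, and RAPSEM can mistake this for mediation.

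The usual remedies rely on anchor items (Byrne et al., 1989) or approximate invariance (Asparouhov & Muthén, 2014). Neither helps when all loadings of a scale change in proportion, because this change passes every invariance test. In econometrics, D'Haultfœuille et al. (2023) allow an unknown monotone transformation of the outcome between groups, but keep the endogenous variable on a common scale. We know of no identification result for confounded mediators in which neither variable is comparable across arms.

We make three contributions. First, we construct observationally equivalent models that give lower bounds on the covariates any method needs. Second, we show that these bounds are attained for generic coefficients, even when competing models have unrestricted covariate functions. Third, for a linear model with normal covariates, we give an estimator and a matching variance bound.

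The argument for unequal loadings resembles quasi-differencing (Holtz-Eakin et al., 1988). Recovering scales from an additive law goes back to conjoint measurement (Luce & Tukey, 1964), and our functional equation is an abelian relation in web geometry (Blaschke & Bol, 1938). We borrow the symmetry argument of Marín et al. (2006) and the Lie bracket criterion of control theory (Hermann & Krener, 1977). The main new step reduces every set of analytic covariate terms to one explicit polynomial case.

## 1 Setting and Causal Effect Definitions

A trial assigns participants to a control arm $R=0$ or an active arm $R\in\{1,\dots,T\}$, with probabilities $\pi_r>0$. There are $K$ latent baseline covariates $\eta_X$, $p$ latent mediators $\eta_M$, and a latent outcome $\eta_Y$. The target is the vector $\theta\in\mathbb R^p$ of controlled mediation effects, defined by

$$\operatorname E\big[\eta_Y^{r,\eta_{m'}}-\eta_Y^{r,\eta_m}\mid\eta_X\big]=\theta^\top(\eta_{m'}-\eta_m).$$

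We do not consider direct effects, since arm-specific item intercepts absorb them. We write

$$\mu_r(x)=\operatorname E\big[(\eta_Y,\eta_M^\top)^\top\mid R=r,\ \eta_X=x\big],$$

with outcome component $\mu_{r0}$ and mediator components $\mu_{r1},\dots,\mu_{rp}$. Smooth means infinitely differentiable.

## 2 Model Formulation

### 2.1 Measurement Model

Let $Z=(Z_0,\dots,Z_p)^\top$ contain one integrable score per construct, computed from the indicators by a fixed rule. We assume

$$\operatorname E[Z\mid R=r,\ \eta_X=x]=F_r(\mu_r(x)) \tag{1}$$

for unknown maps $F_r$, and distinguish three nested levels.

- **Linear shift.** Each $F_r$ transforms each coordinate by an increasing affine function.
- **Monotone shift.** Each $F_r$ transforms each coordinate by a smooth function with positive derivative.
- **Arbitrary shift.** $F_0$ is as under monotone shift. Each other $F_r$ is any diffeomorphism of $\mathbb R^{p+1}$ onto an open set.

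Arm-specific positive loadings and intercepts give linear shift. Binary or ordinal items with increasing response functions give monotone shift when the disturbances are normal and independent of the covariates. Arm-specific cross-loadings lead to arbitrary shift. Equation (1) also covers reference effects (Heine et al., 2002), in which item intercepts depend on the mean level of comparable respondents.

No $F_r$ is tied to any other. To fix units, we require the Jacobian of $F_0$ to be the identity at $\mu_0(x_*)$, for a reference profile $x_*$. Under RAPSEM's measurement model, this holds automatically for marker items and Bartlett scores.

### 2.2 Structural Model

The potential mediators and outcomes are

$$\eta_M^r=m_r(\eta_X)+\zeta_M^r,\qquad \eta_Y^{r,\eta_m}=\delta_r+\theta^\top\eta_m+g(\eta_X)+\zeta_Y^r,$$

with continuous $g$ and $m_r$. To count covariate terms, we suppose that the true functions are, up to additive constants,

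$$g=\beta^\top q,\qquad m_r=\Gamma_r^\top q. \tag{2}$$

Here $q=(q_1,\dots,q_n)^\top$ is analytic on a connected open set $\mathcal X\subset\mathbb R^K$, and $1,q_1,\dots,q_n$ are linearly independent. The **dimension** $d$ is the maximal rank of the Jacobian $Dq$. For example, $(x_1,x_1^2,x_1^3)$, $(x_1,x_2,x_1x_2)$, and $(x_1,x_2,x_3)$ all have $n=3$, with $d=1,2,3$.

A statement holds for **generic** coefficients if it holds outside the zero set of a nonzero polynomial in $(\beta,\Gamma_0,\dots,\Gamma_T)$.

## 3 Assumptions

**Assumption 1 - Randomization:** $R$ is independent of the covariates and disturbances. The realized latent variables equal their potential values at the realized treatment and mediators.

**Assumption 2 - Unobserved Heterogeneity Mean Independence:** The disturbances have mean zero given $\eta_X$, and $\operatorname E[\zeta_Y^r\mid R,\eta_M,\eta_X]$ is the same for every $r$.

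**Assumption 3 - Covariate Measurement:** $\eta_X$ has a density that is positive exactly on an open set $\mathcal U\subset\mathcal X$ containing $x_*$, which we call the support. We observe $S=\eta_X+e$, where $e$ is centered normal with known covariance and independent of $R$, the latent variables, and the other indicators.

Assumption 2 is RAPSEM's identifying assumption and permits mediator–outcome confounding. Assumption 3 concerns measurements taken before treatment. With $c=(1,-\theta^\top)^\top$, the model implies

$$c^\top\mu_r(x)=g(x)+\delta_r\qquad(r=0,\dots,T). \tag{3}$$

We call a model **standard** if two further conditions hold:

- The disturbance vector $(\zeta_Y,\zeta_M)$ is the same in all arms, independent of $\eta_X$, and normal with positive definite covariance.
- The indicators follow an invariant linear factor model with independent normal errors and no cross-loadings, and $Z$ consists of its Bartlett scores.

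## 4 Identification

The effect is *identified* at a level of shift if all models at that level that satisfy Assumptions 1–3 and give the same observed distribution have the same $\theta$. Competing models need not have the form (2). Table 1 summarizes the results. Its first row is the usual instrument count.

**Table 1.** Requirements for identification on every support, for generic coefficients and nonzero effects.

| Measurement | Number of terms | Dimension |
|---|---|---|
| Invariant | $n\ge p/T$ | $d\ge1$ |
| Linear shift | $n\ge p+1+p/T$ | $d\ge1$ |
| Monotone shift | $n\ge p+1+p/T$ | $d\ge2$ |
| Arbitrary shift | $n\ge p+1+p/T$ | $d\ge p+2$ |

### 4.1 Lower Bounds

**Theorem 1.** *Let the true model be standard and satisfy (2) and Assumptions 1–3. For generic coefficients, the following statements hold.*

*(a) Suppose $n<p+1+p/T$ and no entry of $\theta$ is zero. On every support, there is a nondegenerate line segment through $\theta$ each of whose points is the effect in a linear-shift model with the same observed distribution.*

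*(b) Suppose $d=1$. For almost every $x_0\in\mathcal X$ and every sufficiently small support around $x_0$, each $\tilde\theta$ near $\theta$ is the effect in a monotone-shift model with the same observed distribution. If $d\le p+1$, the same holds with arbitrary shift.*

*All these competing models have the form (2) with the same $q$.*

The distributions of all indicators agree, so no sample size or fit index can separate the models. In (a), the competitors are ordinary normal factor models whose loadings can be arbitrarily close to invariant. In (b), they have reference effects.

### 4.2 Attaining the Bounds

**Theorem 2.** *Fix any $\theta\in\mathbb R^p$, and let (1) and Assumptions 1–3 hold.*

*(a) Suppose (2) holds and*

$$n\ge p+1+p/T. \tag{4}$$

*For generic coefficients, $\theta$ is identified under linear shift, under monotone shift if $d\ge2$, and under arbitrary shift if $d\ge p+2$. The exceptional coefficients do not depend on the support, the maps $F_r$, or the disturbances.*

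*(b) Suppose instead that $g$ and the $m_r$ are merely smooth. If $K\ge2$, then $\theta$ is identified under monotone shift unless finitely many of their derivatives at $x_*$ solve a fixed nontrivial polynomial equation. If $K\ge p+2$, the same holds under arbitrary shift.*

Measurement invariance is therefore worth exactly $p+1$ covariate terms, and nonlinear response shift costs no further terms. By (b), two covariates and two arms generically suffice under monotone shift, however many mediators there are.

To see where the count comes from, take $p=T=1$. Under linear shift, each arm reveals the plane in $\mathbb R^n$ spanned by its outcome and mediator coefficients. Both planes contain $\beta$, and locating $\beta$ within the control plane gives $\theta$. Two planes can meet in a single line only if $n\ge3$.

Under monotone shift, this rank condition is no longer enough. Take $\theta=1$, $g=x_1x_2$, $m_0=x_1$, and $m_1=x_2$ near $x_*=(1,1)$, with $\delta_r=0$. The planes meet in a line. Nevertheless, for every $t$,

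$$(\mu_{00}+t\log\mu_{00})-(\mu_{01}+t\log\mu_{01})=\mu_{10}-\{\mu_{11}-t\log(1+\mu_{11})\}.$$

For small $t$, this is another instance of (3) on monotonically transformed scales, with effect $(1+t)/(1+t/2)$ in the required units. Theorem 2 shows that such coincidences are exceptional for every $q$ that meets its conditions.

## 5 Estimation

Let $p=T=1$ and $q(x)=x$. Write $b_{rj}$ for the population slope vector in the linear regression of $Z_j$ on $S$ in arm $r$, and set $C_r=(b_{r0},b_{r1})$. We use the inner product $\langle a,b\rangle=a^\top\operatorname{Var}(S)\,b$.

Let $w$ be the residual of $b_{01}$ after projection onto the columns of $C_1$. Replacing all quantities by their sample versions gives

$$\hat\theta=\frac{\langle\hat w,\hat b_{00}\rangle}{\langle\hat w,\hat b_{01}\rangle}. \tag{5}$$

The active arm serves only to find a covariate combination $w^\top S$ that is uncorrelated with both scores there. This combination is then used as an instrument within the control arm.

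## 6 Asymptotic Properties

**Theorem 3.** *Let (1), (2), and Assumptions 1–3 hold with $p=T=1$, $q(x)=x$, and normal $\eta_X$. Suppose the observations are i.i.d., $Z$ has finite fourth moments, $F_0$ is affine, and $b_{01},b_{10},b_{11}$ are linearly independent.*

*(a) Under arbitrary shift, $\sqrt N(\hat\theta-\theta)$ converges to a centered normal distribution.*

*(b) At a standard model with $\theta\ne0$, its asymptotic variance is*

$$\frac{\sigma^2}{\|w\|^2},\qquad \sigma^2=\sum_{r=0}^1\frac{\operatorname{Var}(c^\top Z\mid S,R=r)}{\pi_r}.$$

*No estimator that is regular under linear shift has smaller asymptotic variance. If invariance is known, the smallest such variance is $\sigma^2/\|b_{11}-b_{01}\|^2$.*

Giving up invariance thus multiplies the optimal variance by exactly $1/\sin^2\alpha$, where $\alpha$ is the angle between the interaction vector $b_{11}-b_{01}$ and the plane spanned by $b_{10}$ and $b_{11}$. Allowing arbitrary shift in the active arm costs no more than allowing unequal loadings.

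The proofs of all three theorems are in the appendices.

## 7 Robustness Assessment

The simulation design of Morelli et al. (2025) has $n=2$ and so fails (4). With treatment coded as $\pm1$, each covariate has outcome slope $0.240$ and mediator slope $0.277\pm\gamma$, where $\gamma$ ranges from $0.062$ to $0.232$.

Set $\theta=0$ and multiply all outcome loadings in the treated arm by $1.2$. The data then follow an exactly invariant factor model for a rescaled outcome with slopes $0.240$ and $0.288$. For that outcome, (3) holds with $\tilde\theta=0.024/\gamma$. RAPSEM therefore targets a spurious effect between $0.10$ and $0.39$, about the range of the true effects in its power study.

## 8 Discussion

Treatment–covariate interactions can identify a confounded mediation effect even when no item is comparable across arms. With one mediator and two arms, this generically takes three covariate terms. To work on every support, the terms must vary in one, two, or three dimensions, according to whether the shift is linear, monotone, or arbitrary. For planning, Theorem 3 favors moderators that differ from the main predictors of the mediator and outcome.

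Several limitations remain. The exclusion restriction in (3) is still needed, and (1) can fail when nonlinear items are combined with heteroscedastic disturbances. The competitors in Theorem 1(a) have arm-specific disturbance variances. RAPSEM permits these, but strict rank preservation does not, so that stronger assumption might lower the count. Finally, we prove convergence rates only in the setting of Theorem 3. The optimal rate with two covariates and monotone shift remains open.

## Appendix A: Proof of Theorem 1

### A.1 Two Lemmas

Let $B_r=(\beta+\Gamma_r\theta,\ \Gamma_r)$, so that $\mu_r=B_r^\top q$ up to constants and $B_rc=\beta$. Define

$$\mathcal L=\{(u_0,\dots,u_T):B_0u_0=\dots=B_Tu_T\}.$$

**Lemma 1.** *For generic coefficients, $\mathcal L$ is spanned by $(c,\dots,c)$ if (4) holds. Otherwise it contains an element with $u_0\notin\mathbb Rc$.*

*Proof.* The matrix $B_r$ has the same column space as $(\beta,\Gamma_r)$, so it generically has full rank.

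Suppose (4) holds. Modulo $\beta$, the column spaces are $T+1$ freely chosen $p$-dimensional subspaces of an $(n-1)$-dimensional space. Their codimensions sum to $(T+1)(n-1-p)\ge n-1$, so generically they meet only in zero. Every element of $\mathcal L$ then satisfies $B_ru_r=\kappa\beta$ for some $\kappa$, and injectivity gives $u_r=\kappa c$.

Suppose (4) fails. If $n\le p$, every $B_r$ is surjective and $u_0$ is unrestricted. If $n\ge p+1$, every $B_r$ is injective, so $u_0$ determines the element. The claim then follows from $\dim\mathcal L\ge(T+1)(p+1)-Tn\ge2$. ∎

**Lemma 2.** *Take a standard model in which no entry of $\theta$ is zero, and let $V$ be the covariance of $(\eta_Y,\eta_M)$ given $(R,\eta_X)$. Form a new observed distribution by replacing $(B_r,V)$ in arm $r$ with $(\tilde B_r,\tilde V_r)$, keeping the measurement parameters. Suppose $\tilde B_ru_r$ is the same for all $r$, where $u_0=(1,-\tilde\theta^\top)^\top$. If each $(\tilde V_r,u_r)$ is sufficiently close to $(V,c)$, this distribution arises from a linear-shift model with effect $\tilde\theta$ that satisfies Assumptions 1–3. That model is invariant if all $u_r$ are equal.*

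*Proof.* The matrix $D_r=\operatorname{diag}(u_{rj}/u_{0j})$ is close to the identity, and $D_0=I$. In arm $r$, multiply the latent vector by $D_r$ and the loading matrix on the right by $D_r^{-1}$. The indicators are unchanged. Since $u_0^\top D_r=u_r^\top$, the rescaled means satisfy (3) with effect $\tilde\theta$ and $\tilde g=(\tilde B_0u_0)^\top q$.

It remains to construct potential disturbances satisfying Assumption 2. In arm $r$, the rescaled model prescribes

$$\operatorname{Var}(\zeta_Y^r)=s_r^2,\qquad \operatorname{Cov}(\zeta_M^r,\zeta_Y^r)=a_r,\qquad \operatorname{Var}(\zeta_M^r)=\Sigma_r.$$

These are close to the blocks of one positive definite matrix. Hence some $\tau^2$ satisfies $a_r^\top\Sigma_r^{-1}a_r<\tau^2<s_r^2$ for all $r$. Set

$$\zeta_Y^r=U+\nu_r,\qquad \zeta_M^r=a_rU/\tau^2+\nu_r'.$$

Here $U,\nu_r,\nu_r'$ are centered normal, independent of each other and of $(R,\eta_X)$, with variances $\tau^2$, $s_r^2-\tau^2$, and $\Sigma_r-a_ra_r^\top/\tau^2$. The covariances are as prescribed, and $\operatorname E[\zeta_Y^r\mid R,\eta_M,\eta_X]=\operatorname E[U\mid R,\eta_M,\eta_X]$ for every $r$. ∎

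### A.2 Part (a)

Take the element of $\mathcal L$ given by Lemma 1. After subtracting a multiple of $(c,\dots,c)$, it has $u_{00}=0$ and $u_0\ne0$. For small $|t|$, apply Lemma 2 to the vectors $c+tu_r$, with $\tilde B_r=B_r$ and $\tilde V_r=V$. The observed distribution is unchanged, while $\tilde\theta$ runs through a line segment. ∎

### A.3 Part (b)

Let $f_r=\mu_{r0}$ in the monotone case and $f_r=\mu_r$ in the arbitrary case. Each $f_r$ has at least $d$ components. For generic coefficients and almost every $x_0$, both $Dq$ and $Df_r$ therefore have rank $d$ near $x_0$.

By the constant rank theorem, $q$ is locally a smooth function of $f_r$. On a small support we can thus write $m_r-m_0=H_r(f_r)$, where $H_r$ is smooth with compact support and $H_0=0$.

For $\Delta=\tilde\theta-\theta$, keep the mediators and all indicators, and set

$$\tilde g=g-\Delta^\top m_0,\qquad \tilde\zeta_Y=\zeta_Y-\Delta^\top\zeta_M.$$

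The resulting structural model with effect $\tilde\theta$ satisfies Assumptions 1–3. Its outcome mean is

$$\tilde\mu_{r0}=\mu_{r0}+\Delta^\top H_r(f_r).$$

Hence $\tilde\mu_r=\chi_r(\mu_r)$, where $\chi_r$ differs from the identity by a map with uniformly small derivative when $\Delta$ is small. Each $\chi_r$ is then a diffeomorphism, coordinatewise increasing in the monotone case, and $\chi_0$ is the identity. Equation (1) holds with $\tilde F_r=F_r\circ\chi_r^{-1}$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Reduction to a Functional Equation

The characteristic function of $e$ has no zeros. The observed distribution therefore determines the law of $\eta_X$ and the finite signed measures $\operatorname E[Z_j1\{\eta_X\in\cdot\}\mid R=r]$. By continuity, it determines $F_r\circ\mu_r$ on $\mathcal U$.

Mark a competing model by tildes and put $\Phi_r=\tilde c^\top(\tilde F_r^{-1}\circ F_r)$. Equation (3) and the choice of units give

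$$\Phi_r(\mu_r)-\Phi_0(\mu_0)\ \text{ is constant for each }r, \tag{6}$$

$$\nabla\Phi_0(\mu_0(x_*))=\tilde c.$$

Since $c$ and $\tilde c$ both have first entry one, it suffices to show that this gradient lies in $\mathbb Rc$.

Under linear shift, the $\Phi_r$ are affine. By analyticity, $1,q_1,\dots,q_n$ remain independent on $\mathcal U$. The gradients of the $\Phi_r$ thus form an element of $\mathcal L$, and Lemma 1 completes the proof.

For the other levels, we restrict the functions to slices with coordinates $(s,y)\in\mathbb R\times\mathbb R^k$.

- Under monotone shift, $k=1$ and each $\Phi_r$ is a sum of smooth functions of one coordinate.
- Under arbitrary shift, $k=p+1$ and each $\Phi_r$ is smooth.

Call smooth functions $\mu_r(s,y)$ satisfying (3) *rigid* if every such solution of (6) near the origin has $\nabla\Phi_0(\mu_0(0))\in\mathbb Rc$. A *certificate* is a polynomial in finitely many derivatives of positive order of the $\mu_r$ at the origin whose nonvanishing implies rigidity.

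### B.2 A Common Limit of All Covariate Terms

**Lemma 3.** *If $d\ge k+1$, there are a point $x_0\in\mathcal X$, polynomial maps $\iota_\varepsilon(s,y)$ with $\iota_\varepsilon(0)=0$, and matrices $L_\varepsilon$ such that, as $\varepsilon\to0$,*

$$L_\varepsilon\{q(x_0+\iota_\varepsilon)-q(x_0)\}\longrightarrow q^*(s,y):=(s,s^2,\dots,s^{n-k},y_1,\dots,y_k)^\top$$

*in every Taylor coefficient at the origin.*

*Proof.* For a curve $x(s)$ in $\mathcal X$, let $v_i$ be the $i$th derivative of $q(x(s))$, and set

$$E_i=\operatorname{range}Dq+\operatorname{span}(v_1,\dots,v_i).$$

For $i\le n$, the generators depend analytically on $(x,x',\dots,x^{(n)})\in\mathcal X\times\mathbb R^{Kn}$. Hence $\dim E_i$ attains its maximum $\rho_i$ on a dense open set, and $\rho_1=d$.

The vectors $v_1,\dots,v_n$ are also independent on a dense open set. To see this, choose $n+1$ points in a ball in $\mathcal X$ whose images under $q$ are affinely independent, and a polynomial curve in the ball passing close to them. Along this curve, the derivatives of $q_1,\dots,q_n$ are linearly independent analytic functions, so their Wronskian is not identically zero.

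We claim that $\rho_{i+1}>\rho_i$ whenever $\rho_i<n$. Otherwise, $v_{i+1}\in E_i$ wherever $\dim E_i=\rho_i$. Changing $x^{(i)}$ leaves $E_i$ unchanged. By the chain rule, the derivative of $v_{i+1}$ with respect to $x^{(i)}$ in direction $z$ is $(i+1)D^2q(x',z)$. Thus $D^2q(x',z)\in E_i$ for every $z$.

Along a curve in both dense open sets, $E_i$ therefore contains the derivatives of all its generators. It is then locally constant and contains $v_1,\dots,v_n$, which contradicts $\rho_i<n$. This proves the claim.

Since $d\ge k+1$, it follows that $\rho_{n-k}=n$. We can therefore choose a polynomial curve with $x(0)=x_0$ and vectors $z_1,\dots,z_k$ such that, at $s=0$,

$$v_1/1!,\ \dots,\ v_{n-k}/(n-k)!,\ Dq\,z_1,\ \dots,\ Dq\,z_k$$

is a basis of $\mathbb R^n$. Set

$$\iota_\varepsilon(s,y)=x(\varepsilon s)-x_0+\varepsilon^{n-k}\sum_ly_lz_l.$$

Let $L_\varepsilon$ take coordinates in this basis, divide coordinate $i\le n-k$ by $\varepsilon^i$, and divide the rest by $\varepsilon^{n-k}$. The Taylor terms in $s,\dots,s^{n-k},y_1,\dots,y_k$ give exactly $q^*$. Every other term carries a factor $\varepsilon^{n-k+1}$, while $\|L_\varepsilon\|=O(\varepsilon^{-(n-k)})$. ∎

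**Lemma 4.** *Under (4), for both monotone and arbitrary shift, there are coefficients and a certificate that is nonzero at $\mu_r=B_r^\top q^*$.*

### B.3 Proof of Lemma 4 for Monotone Shift

Center the functions so that $\mu_{rj}(0)=0$. Let $\mathcal S_J$ be the space of families $(\phi_{rj})$ of polynomials of degree at most $J$, without constant terms, such that

$$\sum_{j=0}^p\phi_{rj}(\mu_{rj})=\sum_{j=0}^p\phi_{0j}(\mu_{0j})\qquad(r=1,\dots,T) \tag{7}$$

holds through order $J$ at the origin. Define $\mathcal S_\infty$ likewise with formal power series. If $\theta=0$, we also require $\phi_{00}=0$.

If $\theta\ne0$, the family $\phi_{rj}(t)=c_jt$ belongs to $\mathcal S_J$, so $\dim\mathcal S_J=1$ implies rigidity. If $\theta=0$, all $\mu_{r0}$ coincide. Subtracting $\phi_{00}$ from every $\phi_{r0}$ then turns any solution into an element of $\mathcal S_J$, so $\mathcal S_J=\{0\}$ implies rigidity.

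For finite $J$, the space $\mathcal S_J$ is the kernel of a matrix whose entries are polynomials in derivatives of the $\mu_r$. If it has the stated dimension for $q^*$, a largest nonzero minor is therefore a certificate.

For $q^*=(s,\dots,s^{n-1},y)^\top$, write

$$\mu_{rj}=\lambda_{rj}t_{rj},\qquad t_{rj}=y+h_{rj}(s),$$

where $h_{rj}$ is a polynomial of degree at most $n-1$ with $h_{rj}(0)=0$. Let $\omega_{rj}$ be the coefficient of $s^{n-1}$ in $\mu_{rj}$. Choose coefficients that satisfy Lemma 1, have all $\lambda_{rj}\ne0$, and meet two further conditions.

1. For each $r\ge1$, the numbers $h_{rj}'(0)$ and $h_{0j}'(0)$, $0\le j\le p$, are distinct, omitting $h_{00}'(0)$ if $\theta=0$.
2. If $\theta\ne0$, the numbers $Q_r=\sum_jc_j\omega_{rj}^2/\lambda_{rj}$ satisfy $Q_1\ne Q_0$.

Condition 1 is generic because any two of the coefficient vectors involved can be varied freely. For condition 2, view $Q_1-Q_0$ as a polynomial in the entry of $\beta$ that multiplies $s^{n-1}$. Its quadratic coefficient is $1/\lambda_{10}-1/\lambda_{00}$, which is generically nonzero.

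*Step 1: finite dimension.* Let $J\ge2p+1$. An element of $\mathcal S_J$ with no terms below degree $J$ gives, for each $r$, a linear relation among the $J$th powers of at most $2p+2$ distinct forms $y+h'(0)s$. By the Vandermonde determinant, the element is zero. Truncation $\mathcal S_J\to\mathcal S_{J-1}$ is thus injective, and bijective once the dimensions stabilize. Hence $\mathcal S_J\cong\mathcal S_\infty$ for large $J$.

*Step 2: no exponential solutions.* Represent an element of $\mathcal S_\infty$ by $\psi_{rj}(t)=\frac{d}{dt}\phi_{rj}(\lambda_{rj}t)$. Equation (7) says that

$$\sum_j\psi_{rj}(t_{rj})\,\{dy+h_{rj}'(s)\,ds\} \tag{8}$$

is the same for all $r$. Differentiating in $y$ shows that $\partial:\psi\mapsto\psi'$ maps this finite-dimensional space into itself.

A complex eigenvector with eigenvalue $\kappa\ne0$ would have $\psi_{rj}(t)=a_{rj}e^{\kappa t}$. The $dy$ component of (8) would give

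$$\sum_ja_{rj}e^{\kappa h_{rj}(s)}=\sum_ja_{0j}e^{\kappa h_{0j}(s)}.$$

Exponentials of polynomials with nonconstant pairwise differences are linearly independent, so condition 1 forces every $a_{rj}=0$. Therefore $\partial$ is nilpotent.

*Step 3: no further polynomial solutions.* The kernel of $\partial$ consists of the linear solutions of (7). If $\theta=0$, it is zero by Lemma 1 and the requirement $\phi_{00}=0$. Nilpotency then gives $\mathcal S_\infty=\{0\}$.

If $\theta\ne0$, Lemma 1 shows that the kernel is spanned by $\psi_{rj}=c_j\lambda_{rj}$. Suppose $\dim\mathcal S_\infty\ge2$. A nilpotent operator with one-dimensional kernel has a single Jordan block, so there is a solution $\psi_{rj}(t)=c_j\lambda_{rj}t+a_{rj}$. Integrating and setting $y=0$ shows that

$$\sum_j\Big\{\tfrac12c_j\lambda_{rj}h_{rj}(s)^2+a_{rj}h_{rj}(s)\Big\}$$

is the same for all $r$. Its coefficient of $s^{2n-2}$ is $Q_r/2$, which contradicts condition 2. Hence $\dim\mathcal S_\infty=1$. ∎

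### B.4 Proof of Lemma 4 for Arbitrary Shift

On $\mathbb R^{p+2}$, define vector fields $\xi_r$ by

$$\xi_rf=\det D(f,\mu_{r0},\dots,\mu_{rp}).$$

The field $\xi_r$ annihilates every smooth function of $\mu_r$. By (3) and (6), both $c^\top\mu_0$ and $\Phi_0(\mu_0)$ are annihilated by all $\xi_r$, and hence by all their iterated Lie brackets.

Suppose $\xi_0$ and $p$ further fields or brackets are independent at the origin. The differentials of the two functions there then lie in one line. Since $\xi_0(0)\ne0$, the matrix $D\mu_0(0)$ has full row rank, so $\nabla\Phi_0(\mu_0(0))\in\mathbb Rc$. The Gram determinant of these $p+1$ vectors is therefore a certificate.

For $q^*$ and generic coefficients, $\mu_r=A_r\{y+h_r(s)\}$, where $A_r$ is invertible and $h_r$ is a polynomial vector with $h_r(0)=0$. Up to a nonzero constant, $\xi_r=\partial_s-h_r'(s)^\top\partial_y$. Taking differences and bracketing repeatedly with $\xi_0$ produces

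$$(h_r-h_0)^{(i)}(s)^\top\partial_y\qquad(r\ge1,\ i\ge1).$$

If $v\in\mathbb R^{p+1}$ is orthogonal to all these coefficient vectors at $s=0$, then $v^\top A_r^{-1}\mu_r$ is the same for all $r$. By Lemma 1, $A_0^{-\top}v\in\mathbb Rc$. The vectors therefore span at least $p$ dimensions, and $\xi_0$ supplies one more. ∎

### B.5 Completion of the Proof

Take the coefficients and certificate from Lemma 4, and multiply $\beta$ and all $\Gamma_r$ by $L_\varepsilon^\top$. By Lemma 3, the certificate is nonzero for the resulting functions $\mu_r(x_0+\iota_\varepsilon)$ when $\varepsilon$ is small. Fix such an $\varepsilon$.

Let $P(x;\beta,\Gamma)$ be the certificate evaluated on $\mu_r(x+\iota_\varepsilon)$. It is analytic in $x$ and polynomial in the coefficients, and $P(x_0;\cdot)$ is not identically zero. Whenever $P(x_0;\beta,\Gamma)\ne0$, analyticity gives $P(x;\beta,\Gamma)\ne0$ on a dense subset of $\mathcal X$.

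At each such point of $\mathcal U$, restricting (6) to the slice gives $\nabla\Phi_0(\mu_0(x))\in\mathbb Rc$. By continuity, this also holds at $x_*$, which proves (a).

For (b), apply Lemma 4 with $n=2p+1$ and evaluate its certificate on a coordinate slice through $x_*$. The result is a polynomial in derivatives of $g$ and the $m_r$ at $x_*$. It is not identically zero by Lemma 4, and its nonvanishing gives $\tilde c=c$. ∎

## Appendix C: Proof of Theorem 3

An affine change of coordinates leaves (5) unchanged, so we assume that $S$ has mean zero and identity covariance.

### C.1 Asymptotic Normality

As in Brillinger (1982), normality makes $\operatorname E[\eta_X\mid\mu_1(\eta_X)]$ affine. The columns of $C_1=\operatorname{Cov}(\eta_X,F_1(\mu_1))$ therefore lie in the column space of $\operatorname{Cov}(\eta_X,\mu_1)$. Being independent, they span it.

By (3), this space contains $\operatorname{Cov}(\eta_X,g)$, which equals $C_0c$ because $F_0$ is a translation. Thus $C_0u_0=C_1u_1$ for $u_0=c$ and a unique $u_1$.

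Since $\hat w$ is orthogonal to the columns of $\hat C_1$ in the sample inner product,

$$\hat\theta-\theta=\frac{\big\langle\hat w,\ (\hat C_0-C_0)u_0-(\hat C_1-C_1)u_1\big\rangle}{\langle\hat w,\hat w\rangle}.$$

Here $\hat w\to w\ne0$ in probability. Let $\epsilon_r$ be the population residual from regressing $u_r^\top Z$ on $(1,S)$ in arm $r$. The least squares expansion is

$$(\hat C_r-C_r)u_r=\frac1{N\pi_r}\sum_{i=1}^N1\{R_i=r\}S_i\epsilon_{ri}+o_p(N^{-1/2}).$$

The central limit theorem gives (a), with variance

$$\|w\|^{-4}\sum_r\operatorname E\big[(w^\top S)^2\epsilon_r^2\mid R=r\big]/\pi_r.$$

At a standard model, $u_1=c$ and $\epsilon_r$ is independent of $S$ within each arm. The variance is then $\sigma^2/\|w\|^2$. ∎

### C.2 Variance Bound

At a standard model, $Z$ given $(S,R=r)$ is normal with slope matrix $C_r$ and some covariance $\Omega_r$. The remaining indicator contrasts are independent of $(R,S,Z)$.

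Write $w=b_{01}-C_1a$ and consider the direction

$$\dot C_r=(-1)^r\,w(\Omega_rc)^\top/\pi_r,\qquad \dot\theta=\sigma^2,\qquad \dot u_1=-\sigma^2a.$$

It satisfies the differentiated constraint $C_0u_0=C_1u_1$, because

$$\dot C_0c-\dot C_1c=\sigma^2w=\dot\theta\,b_{01}+C_1\dot u_1.$$

We obtain an exact path with this derivative by moving $C_1,b_{01},\theta,u_1$ linearly and solving the constraint for $b_{00}$. Along the path, set $B_r=\operatorname{Var}(\eta_X)^{-1}C_r$. Choose $V_r$ so that $V_r+B_r^\top\operatorname{Var}(\eta_X\mid S)B_r$, and hence $\Omega_r$, stays fixed. By Lemma 2, the path lies in the linear-shift model near its starting point.

Its Fisher information is

$$I=\sum_r\pi_r\operatorname{tr}\big(\dot C_r\Omega_r^{-1}\dot C_r^\top\big)=\sigma^2\|w\|^2.$$

By the convolution theorem (van der Vaart, 1998, Theorem 8.8), an estimator that is regular along this smooth normal path has asymptotic variance at least $\dot\theta^2/I=\sigma^2/\|w\|^2$.

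Under invariance, repeat the construction with $u_1=u_0$ and $w_0=b_{01}-b_{11}$ in place of $w$. This gives the bound $\sigma^2/\|w_0\|^2$. By the expansion in C.1, the estimator $\langle\hat w_0,\hat b_{00}-\hat b_{10}\rangle/\langle\hat w_0,\hat w_0\rangle$ attains it. ∎
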